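# Robust Distributed Averaging: How Much Can Breaking Links Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes performing continuous-time averaging over a weighted undirected graph, and an adversary who breaks at most $\ell$ links at a time. We ask by what factor an attack can *reduce* the integrated squared disagreement, when the time weighting is nonincreasing. We prove that this factor is at most $(\frac14+o(1))\ln(n\min\{\ell,n\})$, for all weights, initial states and horizons. The constant $\frac14$ is sharp whenever $\ell\to\infty$, and the order $\ln n$ is attained already for $\ell=1$. We then study the potential-theoretic attack of Khanafer and Başar, which breaks the links of highest power dissipation. For $\ln^2n\le\ell\le n^{o(1)}$, we construct a weighted tree and an initial state for which this attack asymptotically minimizes the adversary's utility. Finally, we derive consequences for the game between the adversary and a network designer.

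## I. Introduction

Distributed averaging is a standard way for networked agents to agree on a value [1]. It is also the equation of an electrical circuit, with a unit capacitor at each node and a resistor on each link. This analogy suggests that a link can only help. Indeed, Rayleigh's monotonicity law [2] implies that removing links permanently never decreases the disagreement integrated over $[0,\infty)$.

Khanafer and Başar [3], following [4], studied an adversary who may change the set of broken links over time, and a designer who strengthens links. They proposed that the adversary break the links dissipating the most power, and that both players spend their full budgets. Etesami [5] gave a counterexample to the optimality of this attack, and proved hardness results for permanent link removal in discrete time. These works, like the study of worst-case switching in [6], measure an attack by the delay it causes.

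A time-varying attack can also have the opposite effect. For Markov chains, Peres and Winkler [7] and Fill and Kahn [8] showed that skipping updates cannot speed up mixing under monotonicity hypotheses. Holroyd [9] showed by examples that it can do so in other settings. Closest to our model, Wang and Lu [10] exhibit reversible networks in which temporarily lowering conductances improves relaxation at a target time. Time-varying networks can also outperform static ones in synchronization [11]. To our knowledge, no worst-case bound that is independent of the weights is known for this effect. We therefore ask: *how much can an attack accelerate averaging, and can the potential-theoretic attack be the one that accelerates it most?*

Our contributions are as follows. Throughout, the time weighting is nonincreasing; we show that this assumption cannot be dropped.

1. Rayleigh's law survives time variation up to a logarithm. No attack reduces the disagreement by a factor larger than $(\frac14+o(1))\ln(n\min\{\ell,n\})$, whatever the weights (Theorem 1).
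2. This bound is attained on trees, up to a constant factor for every $\ell\ge1$, and with the leading constant when $\ell\to\infty$ (Theorem 2).
3. For $\ln^2n\le\ell=o(n)$, the potential-theoretic attack can reduce the disagreement by the factor $(\frac14-o(1))\ln n$. If also $\ell=n^{o(1)}$, it is then asymptotically the worst strategy the adversary has (Theorem 3).

Section II states the model. Section III proves the three theorems, and Section IV returns to the game with the designer. Section V concludes. The Appendix contains one construction and some standard facts.

### Notation and Terminology

The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. We write $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$ and $\|y\|_L^2=y^TLy$. For $y\perp\mathbf 1$ we have $\|y\|\le\frac{\sqrt n}2\operatorname{osc}(y)$. For a function of time, $\|g\|_{[0,T]}^2=\int_0^T\|g(t)\|^2dt$. We set $\Lambda=\ln n$, and all asymptotics are as $n\to\infty$.

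The *charge* of a set of nodes is the sum of their values, and its *energy* is the sum of their squares. The *voltage* of a link $e=\{i,j\}$ is $|x_i-x_j|$. Its *power* is $a_e(x_i-x_j)^2$, whether or not it is broken.

## II. Problem Formulation

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes, $m$ links and weights $a_e>0$. Let $b_e$ be the signed incidence vector of link $e$. An *attack* is a measurable function $u$ with $u_e(t)\in\{0,1\}$ and $\sum_eu_e(t)\le\ell$. The state obeys
$$\dot x=-L(u(t))\,x,\qquad x(0)=x_0,\qquad L(u)=\sum_e(1-u_e)a_eb_eb_e^T .$$
We write $L=L(0)$, and $\bar x$ for the constant vector with the same mean as $x_0$. As in [3], the adversary's utility is
$$J(u)=\frac12\int_0^Tk(t)\,\|x(t)-\bar x\|^2dt,$$
where $T<\infty$ and $k$ is positive and integrable. The designer is absent until Section IV.

**Assumption 1.** The function $k$ is nonincreasing.

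This covers $k\equiv1$ and exponential discounting.

**Definition 1.** Let $\Gamma(n,\ell)$ be the supremum of $J(0)/J(u)$ over all weighted graphs with at most $n$ nodes, all $x_0\ne\bar x$, all $T$, all $k$ satisfying Assumption 1, and all attacks with finitely many switches.

**Definition 2.** For $\ell\le m$, an attack is *potential-theoretic* if, at almost every time, it breaks $\ell$ links of largest power. Ties may be resolved arbitrarily.

**Remark 1.** (Existence) Potential-theoretic attacks exist. By [12], the inclusion $\dot y\in F(y)$ has a local solution whenever $F$ is upper semicontinuous, has nonempty compact values, and is contained in the subdifferential of a convex function. Apply this to $y=e^{ct}x$ with $c\ge\|L\|$ and the convex function $\max_u\frac12y^T(cI-L(u))y$. Linear growth makes the solution global.

**Remark 2.** (Dwell time) A minimum time between switches is assumed in [3]. Imposing one does not change $\Gamma$, since scaling all the weights rescales time.

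## III. The Gain from Breaking Links

### A. The Upper Bound

Let $\beta=\min\{2\ell+2,\,n\}$. In this subsection links may also be partially broken, so that $u_e\in[0,1]$ and $\sum_eu_e\le\ell$.

**Theorem 1.** *Under Assumption 1, for all weights, all $x_0$, all $T$ and every measurable $u$,*
$$J(0)\le\tfrac14\left(\sqrt{\ln(n\beta)}+7\right)^2J(u).$$

The proof uses two lemmas. The budget enters only through the first.

**Lemma 1.** *For every $y\in\mathbb R^n$, $\ \|L(u)y\|\le\frac{\sqrt\beta}2\|Ly\|_1$.*

*Proof.* Orient each link from its higher $y$-value to its lower one. The currents $a_eb_e^Ty$ form an acyclic flow with net outflow $Ly$. This flow is a sum of flows along simple paths $P$, with strengths $\omega_P\ge0$ and $\sum_P\omega_P=\frac12\|Ly\|_1$. Thus $L(u)y=\sum_P\omega_Pg_P$, where $g_P=\sum_{e\in P}(1-u_e)b_e$.

If $P$ has links $e_1,\dots,e_p$, the entries of $g_P$ along $P$ are the consecutive differences of $0,\,1-u_{e_1},\dots,1-u_{e_p},\,0$. There are at most $n$ of them, each lies in $[-1,1]$, and their absolute values sum to at most $2+2\ell$. Hence $\|g_P\|^2\le\beta$. ∎

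The second lemma splits a potential into a part with small oscillation and a part with small total current. The device is the quadratic $K$-functional of real interpolation [13].

**Lemma 2.** *Let $f\perp\mathbf 1$ and $\|f\|_L^2\le R$. There are a continuous path $r_s\perp\mathbf 1$, $s>0$, with $r_{0+}=0$, and a nonincreasing function $\mu:(0,\infty)\to[0,R]$, such that, with $\rho(s)=\operatorname{osc}(r_s)/s$,*

(a) $\int_0^\infty\rho(s)^2ds\le R$;

(b) $\|L(f-r_s)\|_1\le2\rho(s)$;

(c) $\|r_s-r_{s'}\|_L^2\le\mu(s)-\mu(s')$ *for $s\le s'$.*

*Proof.* Let $r_s$ minimize $F_s(r)=\|f-r\|_L^2+\operatorname{osc}(r)^2/s$ over $r\perp\mathbf 1$, and let $\mu(s)$ be the minimum. Then $\mu(s)\le F_s(0)\le R$. Hence $\operatorname{osc}(r_s)^2\le sR$ and $r_{0+}=0$.

Strong convexity gives $F_s(r)\ge\mu(s)+\|r-r_s\|_L^2$. For $s<s'$, therefore,
$$\mu(s)=F_{s'}(r_s)+\operatorname{osc}(r_s)^2\left(\tfrac1s-\tfrac1{s'}\right)\ge\mu(s')+\|r_s-r_{s'}\|_L^2+\operatorname{osc}(r_s)^2\left(\tfrac1s-\tfrac1{s'}\right).$$
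This proves (c). It also gives $-\mu'\ge\rho^2$ almost everywhere, which proves (a). The function $\mu$ is concave in $1/s$, hence continuous, so $r_s$ is continuous by (c).

For (b), let $z$ be the indicator of the nodes where $L(f-r_s)$ is positive, minus its mean. Since $\operatorname{osc}(z)\le1$, for $\varepsilon>0$ we have
$$0\le F_s(r_s+\varepsilon z)-\mu(s)\le-2\varepsilon\,z^TL(f-r_s)+2\varepsilon\rho(s)+O(\varepsilon^2).$$
Finally, $z^TL(f-r_s)=\frac12\|L(f-r_s)\|_1$. ∎

*Proof of Theorem 1.* A nonincreasing $k$ is a mixture of indicators of intervals starting at $0$. As the bound does not depend on $T$, we may take $k\equiv1$. We may also take $\bar x=0$. Let $I=\|x\|_{[0,T]}^2=2J(u)$, and set
$$f=2\int_0^Te^{-2tL}x_0\,dt,\qquad R=f^Tx_0=4J(0).$$
The map $x_0\mapsto f$ multiplies an eigenvector of $L$ with eigenvalue $\lambda>0$ by $(1-e^{-2T\lambda})/\lambda\le\min\{1/\lambda,2T\}$. Hence $\|f\|_L^2\le R$ and $\|f\|^2\le2TR$.

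Take $r_s$ from Lemma 2, and define
$$\bar r(t)=\frac1{\ln2}\int_{t/n}^{2t/n}r_s\,\frac{ds}s,\qquad y(t)=f-\bar r(t),\qquad\alpha(t)=r_{\beta t}-\bar r(t),\qquad\chi(t)=1-\frac tT .$$
The function $\chi\,y^Tx$ equals $R$ at time $0$ and vanishes at time $T$. Integrating its derivative, and using $y=(f-r_{\beta t})+\alpha$, gives
$$R=\int_0^T\Big[\frac yT+\chi\,\dot{\bar r}+\chi\,L(u)(f-r_{\beta t})\Big]^Tx\,dt+\int_0^T\chi\,\alpha^TL(u)\,x\,dt.\tag{1}$$

Consider the first integral. For $\sigma>0$ we have $\|r_{\sigma t/n}\|/t\le\frac{\sigma}{2\sqrt n}\rho(\sigma t/n)$. So (a) gives $\|r_{\sigma t/n}/t\|_{[0,T]}\le\frac12\sqrt{\sigma R}$. Since $1/T\le1/t$ and $\dot{\bar r}=(r_{2t/n}-r_{t/n})/(t\ln2)$, we obtain
$$\|y/T\|_{[0,T]}\le\Big(\sqrt2+\frac{\sqrt2}2\Big)\sqrt R,\qquad\|\dot{\bar r}\|_{[0,T]}\le\frac{1+\sqrt2}{2\ln2}\sqrt R .$$
By Lemma 1 and (b), $\|L(u)(f-r_{\beta t})\|\le\sqrt\beta\,\rho(\beta t)$. By (a), this term has norm at most $\sqrt R$ on $[0,T]$. The three constants sum to less than $4.9$, so the first integral in (1) is at most $4.9\sqrt{RI}$.

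Now consider the second integral. Since $2/n\le\beta$, property (c) and convexity give $\|\alpha(t)\|_L^2\le\mu(t/n)-\mu(\beta t)$. Therefore
$$\int_0^\infty\|\alpha\|_L^2\,\frac{dt}t\le\big(\mu(0+)-\mu(\infty)\big)\ln(n\beta)\le R\ln(n\beta).$$
Integration by parts gives
$$\int_0^Tt\,x^TL(u)x\,dt=-\frac12\int_0^Tt\,\frac d{dt}\|x\|^2\,dt\le\frac I2 .$$
Since $0\preceq L(u)\preceq L$, the Cauchy–Schwarz inequality bounds the second integral by $\sqrt{RI\ln(n\beta)/2}$.

Thus $R\le\big(\sqrt{\ln(n\beta)/2}+4.9\big)^2I$. The theorem follows because $4.9\sqrt2<7$. ∎

### B. Tightness

**Theorem 2.** *There is a constant $c>0$ such that $\Gamma(n,\ell)\ge c\ln n$ for all $n\ge2$ and $\ell\ge1$. If $\ell=\ell_n\to\infty$, then*
$$\Gamma(n,\ell)=\left(\tfrac14+o(1)\right)\ln\big(n\min\{\ell,n\}\big).$$
*The lower bounds are attained on trees with $k\equiv1$.*

The Cauchy–Schwarz step above is tight when the currents decay like $1/t$. We produce such currents by releasing stored charge gradually.

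Given $\eta>0$ and an integer $c_0\ge1/\eta$, let $c_{i+1}=\lceil(1+\eta)c_i\rceil$. Then $1+\eta\le c_{i+1}/c_i\le1+2\eta$. A *staircase from $c_0$ to $\bar c$* consists of groups of nodes $G_0,\dots,G_N$, where $N$ is the last index with $c_N\le\bar c$. Group $G_i$ has $m_i=c_i-c_{i-1}$ nodes, with $c_{-1}=0$, and each of them has initial value $1/c_i$.

Let $S=\ln(c_N/c_0)$. The total charge $q=1+\sum_{i\ge1}(1-c_{i-1}/c_i)$ and the energies of the groups satisfy
$$\frac S{1+2\eta}\le q\le1+S,\qquad N\le\frac S{\ln(1+\eta)},\qquad\sum_{h>i}\frac{m_h}{c_h^2}\le\frac1{c_i}.\tag{2}$$

A *discharge with parameter $\tau$* is a sequence of steps $0,\dots,N$. Step $i<N$ lasts $\tau c_i\ln(c_{i+1}/c_i)$, and step $N$ lasts $3\tau c_N\Lambda$. The total duration is at most $\tau c_N(1+3\Lambda)$.

**Lemma 3.** *Let $E_a,E_w\ge0$ be functions of time during a discharge. Suppose that:*

- *$E_a\le1/c_0$ initially;*
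- *during step $i$, $\ \dot E_a\le-2E_a/(\tau c_i)$ and $E_w\le\sum_{h>i}m_h/c_h^2$;*
- *at the start of step $i\ge1$, $E_a$ jumps up by at most $m_i/c_i^2$.*

*Then $\int(E_a+E_w)\,dt\le\tau(2S+\frac12)$, and $E_a\le n^{-6}$ at the end.*

*Proof.* Step $i<N$ multiplies $E_a$ by at most $(c_i/c_{i+1})^2$, and $(c_i+m_{i+1})/c_{i+1}^2=1/c_{i+1}$. By induction, $E_a\le1/c_i$ during step $i$. By (2), step $i<N$ contributes at most $2\tau\ln(c_{i+1}/c_i)$ to the integral. In step $N$ we have $E_w=0$. This step contributes at most $\tau/2$ and multiplies $E_a$ by at most $n^{-6}$. ∎

We treat large and small budgets separately. Let $M=\lceil\exp\sqrt\Lambda\,\rceil$ and $\bar\ell=\min\{\ell,n\}$.

**Proposition 1.** *If $\ell\ge M^3$, there are a tree with unit weights and at most $n$ nodes, an initial state, a horizon, and an attack with finitely many switches, such that $J(0)/J(u)\ge(\frac14-o(1))\ln(n\bar\ell)$ for $k\equiv1$.*

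*Proof.* **The network.** Let $\eta=\Lambda^{-1/2}$ and $K=\lceil\Lambda^2\rceil$. Let $\nu$ be the largest integer with $M^{\nu+3}\le\bar\ell$, so that $0\le\nu\le\sqrt\Lambda$. Put $P_j=KM^j$ and $D=P_\nu$.

Take a path of $D$ nodes with value $0$, called the spine. For each level $j=0,\dots,\nu$, divide the spine into $M^{\nu-j}$ consecutive segments of $P_j$ nodes. At the left end of each level-$j$ segment, attach a staircase from $KP_j$ to $\bar c_j$, where
$$\bar c_j=M^2P_j\quad(j<\nu),\qquad\bar c_\nu=n/4 .$$
At the right end, attach the same staircase with its values negated. Each group is a star whose center is joined to the end node by one *group link*.

We have $\bar x=0$. The number of nodes is at most $D(1+2\nu M^2)+n/2$, which is at most $n$ for large $n$. Let $S_j$ and $q_j$ be the values of $S$ and $q$ at level $j$. Then
$$S^*:=\sum_jS_j=\nu\ln\frac{M^2}K+\ln\frac n{K^2M^\nu}-O(\nu+1)=\ln(n\bar\ell)-o(\Lambda).$$
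We take $T=n^3$.

**No attack.** A spine link inside a level-$0$ segment lies inside exactly one segment of each level. The charge to its left is therefore $\sum_jq_j\ge S^*/(1+2\eta)$. There are $D(1-1/K)$ such links. By Lemma 4(a) and (b) in the Appendix,
$$2J(0)\ge\left(\tfrac12-o(1)\right)D\,(S^*)^2 .$$

**The attack.** The attack runs stages $0,\dots,\nu$ in order, and afterwards breaks nothing. Stage $j$ is a discharge with parameter
$$\tau_j=\frac{\kappa P_j}2,\qquad\kappa=\Big(1+\frac1{2K}\Big)\Big(1+\frac3K\Big).$$
In step $i$ of stage $j$, the spine links between level-$j$ segments are broken. All group links are also broken, except those of $G_0,\dots,G_i$ in the level-$j$ staircases. By (2), only $O(M^\nu\Lambda^{3/2})\le\ell$ links are ever broken.

Stage $j$ lasts at most $2\Lambda P_j\bar c_j$. Hence it starts by time $4\Lambda P_j^2$, and all stages end before $T$.

By linearity, $x=\sum_jx^{(j)}$, where $x^{(j)}$ starts from the level-$j$ staircases alone. We bound the contribution of $x^{(j)}$ to the integrated energy, per level-$j$ segment.

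- Before stage $j$, $x^{(j)}$ is frozen. Its energy is at most $4/(KP_j)$, so this period contributes at most $16\Lambda P_j/K\le P_j$.
- In step $i$ of stage $j$, the component containing the segment has charge zero, $P_j+2c_i$ nodes, and diameter at most $P_j+3$. By Lemma 4(b), its spectral gap is at least $1/(\tau_jc_i)$. Apply Lemma 3 to half the energy of this component and half the energy of the waiting groups. The stage contributes at most $\kappa P_j(2S_j+\frac12)$.
- After stage $j$, the energy of $x^{(j)}$ on the whole network is at most $2n^{-5}$.

At any time, the $x^{(j)}$ whose stages have not ended have disjoint supports. The others change $\|x\|_{[0,T]}$ by at most $\sqrt2(\nu+1)/n$. Summing over segments and levels gives $2J(u)\le(2+o(1))DS^*$. Hence $J(0)/J(u)\ge(\frac14-o(1))S^*$. ∎

**Proposition 2.** *Fix $\ell\ge1$ and $\eta>0$, and let*
$$\tau=\min\{1+3\eta,3\},\qquad\gamma=\tau\,(1+1/\eta)^2\,(1+\eta)^{-\ell}\ln(1+2\eta).$$
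*If $\gamma<1$, then weighted trees with $k\equiv1$ give*
$$\liminf_{n\to\infty}\frac{\Gamma(n,\ell)}{\ln n}\ge\frac{(1-\gamma)^2}{4\tau(1+2\eta)^2}.$$

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* For $\ell=1$ and $\eta=50$ we have $\gamma<0.3$. Since $\Gamma\ge1$ and $\Gamma$ is nondecreasing in $\ell$, the first claim follows.

Now let $\ell\to\infty$. The upper bound is Theorem 1. When $\ell\ge M^3$, the lower bound is Proposition 1. When $\ell<M^3$, we have $\ln(n\bar\ell)=(1+o(1))\Lambda$. The constant in Proposition 2 tends to $\frac14$ if we first let the fixed budget tend to infinity and then let $\eta\to0$. Monotonicity in $\ell$ completes the proof. ∎

### C. The Potential-Theoretic Strategy

The attacks above were designed to help the network. We now show that an adversary who follows the rule of [3] can help it just as much.

**Theorem 3.** *Let $\ln^2n\le\ell=o(n)$ and $k\equiv1$. For large $n$, there are a weighted tree on $n$ nodes, an initial state and a horizon such that every potential-theoretic attack $u^\star$ satisfies*
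$$J(0)\ge\left(\tfrac14-o(1)\right)\ln n\cdot J(u^\star).$$
*If also $\ell=n^{o(1)}$, then on this instance $J(u^\star)\le(1+o(1))\inf_uJ(u)$.*

*Proof.* The second claim follows from the first and Theorem 1, since $\ln(n\beta)=(1+o(1))\Lambda$ in that case. We prove the first.

**The network.** Take a staircase from $\lceil\Lambda\rceil$ to $n/\Lambda^4$ with $\eta=\Lambda^{-1/2}$. By (2), $q=(1+o(1))\Lambda$ and $N\le\ell$. Make each $G_i$ a star with center $g_i$ and link weights $A_0$. For $1\le i\le N$, join $g_0$ to $g_i$ by a link $e_i$ of weight $A_i$. Join each of the remaining $C=n-c_N$ nodes to $g_0$ by a *weak* link of weight $1/C$. These nodes, called the leaves, start at $0$.

Set $T=c_N\sqrt\Lambda$, $\theta=1/(Cc_N^2)$ and $\theta_0=\theta/(N+2)$. With $A_{N+1}=1$, choose the weights so that
$$A_i>n^4A_{i+1}^2/\theta_0,\qquad0\le i\le N.\tag{3}$$
The weight $A_N$ may be as large as we wish. Let $\xi=A_N^{-1/2}$, so that $\xi\le n^{-3}$.

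**No attack.** As $A_N\to\infty$, the staircase merges into one mass with value $q/c_N$, by Lemma 4(c). In the limit,
$$\|x(t)-\bar x\|^2=\frac{Cq^2}{nc_N}\exp\Big(-\frac{2nt}{c_NC}\Big).$$
Hence $2J(0)=(\frac12-o(1))\Lambda^2$ if $A_N$ is large enough.

**Under attack.** All values stay in $[0,1]$, and $V(t)=\max_ix_i(t)$ is nonincreasing. Let $t^*\le T$ be the largest time such that, on $[0,t^*]$,
$$V\ge2/c_N,\qquad\int_0^tV\le2\Lambda,\qquad x_{g_0}\ge V-3\xi.\tag{4}$$
Steps 1–3 concern this interval.

*Step 1: links of small power are intact.* By (4), each leaf has value at most $2\Lambda/C=o(1/c_N)$. Each weak link therefore has voltage $(1-o(1))V>1/c_N$, and power greater than $\theta$. Since $C>\ell$, every link of power at most $\theta$ is intact.

Let $H_i$ consist of the links inside the groups together with $e_1,\dots,e_i$. Let $L_i$ be its Laplacian and $W_i=x^TL_ix$. If $W_i\le\theta$, all links of $H_i$ are intact, so $\dot x=-L_ix+g$ with $\|g\|\le\sqrt2\,nA_{i+1}$. By Lemma 4(b),
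$$\dot W_i\le-\|L_ix\|^2+\|g\|^2\le-\frac{4A_i}{n^2}W_i+2n^2A_{i+1}^2 .$$
By (3), it follows that
$$W_i\text{ decreases whenever }\theta_0\le W_i\le\theta.\tag{5}$$
Since $W_0(0)=0$, we have $W_0\le\theta_0$ throughout. In particular, links inside groups have voltage at most $\xi$.

*Step 2: the groups are released in order.* By Step 1, only $e_1,\dots,e_N$ can have power at least $1$. Since $N\le\ell$, the link $e_j$ is broken whenever its voltage is at least $\xi$. Consequently,
$$G_j\text{ keeps the value }1/c_j\text{ until }x_{g_0}\text{ first reaches }1/c_j+\xi.\tag{6}$$

Let $s_j$ be the first time at which $e_j$ has power at most $\theta_0$, with $s_j=\infty$ if there is none. Before $s_j$ we have $x_{g_0}>x_{g_j}$. So $G_j$ can only receive charge, and its values stay at least $1/c_j$. Up to time $s_j$, therefore, $x_{g_0}\ge1/c_j>1/c_{j+1}+\xi$. By (6), $s_{j+1}\ge s_j$.

Induction on $j$, using (5), now gives $W_j\le(j+1)\theta_0$ from time $s_j$ onward. Thus at every time, either $x_{g_j}<x_{g_0}$ or $e_j$ has voltage at most $\xi$. It follows that $V\le x_{g_0}+2\xi$. So the third condition in (4) holds strictly at $t^*$.

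*Step 3: the disagreement is small.* At least $C-\ell$ weak links are intact. The charge of the staircase therefore decreases at rate at least $(1-o(1))V$. It starts at $q$ and stays nonnegative, so
$$\int_0^{t^*}V\,dt\le(1+o(1))\Lambda .$$
The second condition in (4) is thus also strict at $t^*$. Hence $t^*=T$ or $V(t^*)=2/c_N$.

By (6), the bound $V\le x_{g_0}+2\xi$, and the monotonicity of $V$, every node of $G_j$ has value at most $\min\{V,1/c_j\}+3\xi$. Moreover,
$$\sum_jm_j\min\{V,1/c_j\}^2\le\int_0^\infty\min\{V,1/c\}^2dc=2V .$$
Therefore $\|x\|^2\le2V+\delta$, where $\delta=7n\xi+4\Lambda^2/C$. Note that $\delta T=o(1)$.

If $t^*<T$, then $\|x\|^2\le4/c_N+\delta$ after $t^*$, because $\|x\|$ is nonincreasing. Since $\|x-\bar x\|\le\|x\|$, we conclude that
$$2J(u^\star)\le(2+o(1))\Lambda+4\sqrt\Lambda+o(1)=(2+o(1))\Lambda .$$
Comparing this with $J(0)$ proves the claim. ∎

### D. An Illustrative Example

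Consider the path $1$–$2$–$3$ with unit weights. The attack $u$ breaks the link $\{2,3\}$ until time $t_0=\frac12\ln\frac53$, and then stops.

**Case 1:** *($x_0=(-3,2,1)^T$, $k\equiv1$)* The state at time $t_0$ is $(-2,1,1)^T$. As $T\to\infty$, we have $2J(0)\to5$, whereas $2J(u)\to\frac92+\frac32t_0<4.89$. The attack holds node 2 at a high value, which drives charge into node 1 faster.

**Case 2:** *($x_0=(2,-3,1)^T$, $k(t)=e^{4t}$)* The state at time $t_0$ is $(1,-2,1)^T$, an eigenvector of $L$ with eigenvalue $3$. So $J(u)$ stays bounded as $T\to\infty$. Without the attack, the state has a component with eigenvalue $1$, and $J(0)\to\infty$. Hence no bound in terms of $n$ and $\ell$ holds without Assumption 1.

## IV. Consequences for the Game with the Designer

In [3], the designer adds $v_e(t)\in\{0,b\}$ to at most $\ell$ weights. Link $e$ then has weight $w_e=(a_e+v_e)(1-u_e)$, and the designer minimizes $J(u,v)$. We take $v$ to have finitely many switches, with no prescribed dwell time.

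Suppose first that $\ell\ge m$ and $u=0$. Theorem 3 of [3] then prescribes strengthening every link at all times. We can give the asymptotically exact worst-case loss of this rule.

**Corollary 1.** *Under Assumption 1, with $\ell\ge m$ and $u=0$, the supremum of $J(0,b\mathbf 1)/\inf_vJ(0,v)$ over all instances with at most $n$ nodes is $(\frac12+o(1))\ln n$.*

*Proof.* For the upper bound, apply Theorem 1 to the weights $a_e+b$, viewing the unstrengthened links as partially broken. For the lower bound, take the tree of Proposition 1 with $\ell=n$, and set $a_e=\varepsilon$ and $b=1-\varepsilon$. The designer strengthens exactly the links which that attack leaves intact. Now let $\varepsilon\to0$. ∎

Next consider the min–max problem, where the designer moves first. An adversary might respond by breaking exactly the strengthened links. The designer then chooses the attack, and his largest possible gain over the untouched network is exactly $\Gamma(n,\ell)$, for any $b>0$. A more selective response removes this gain. It uses the costate products of [4], with the costate replaced by that of the untouched network. This is one step of policy improvement [14].

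**Proposition 3.** *For every $b>0$, every $k$ and every $v$, we have $\sup_uJ(u,v)\ge J(0,0)$.*

*Proof.* Take $\bar x=0$. Let $\Pi(t)=\int_t^Tk(s)e^{-2(s-t)L}ds$ and $\sigma_e=(b_e^T\Pi x)(b_e^Tx)$. Differentiating $\frac12x^T\Pi x$ along the trajectory gives
$$J(u,v)-J(0,0)=\int_0^T\sum_e(a_e-w_e)\,\sigma_e\,dt .$$
Choose a time grid containing the switching times of $v$. At each grid point, break the strengthened links that have $\sigma_e>0$, and hold this choice until the next grid point. Every term of the sum is then nonnegative at the grid points. The functions $\sigma_e$ are equicontinuous over all strategies, so the right side is at least $-o(1)$ as the mesh tends to zero. ∎

## V. Conclusion

We have determined how far Rayleigh's monotonicity law can fail when links are broken in a time-varying way. For nonincreasing time weightings, the largest possible gain is of order $\ln n$ for every budget. It equals $(\frac14+o(1))\ln(n\min\{\ell,n\})$ when the budget tends to infinity. For $\ln^2n\le\ell\le n^{o(1)}$, the potential-theoretic attack can achieve this gain.

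Three questions remain open. We have not determined the leading constant for a fixed budget. Theorem 3 says nothing about $\ell<\ln^2n$, and it leaves a gap of at most a factor of two when $\ell$ is a power of $n$. Finally, its tree has very widely separated weights, and we do not know how much the potential-theoretic attack can help when all weights are equal.

## Appendix

### A. Proof of Proposition 2

**The network.** Take a staircase from $\lceil\Lambda^2\rceil$ to $n/\Lambda^5$. Then $S=(1-o(1))\Lambda$, and both $q$ and $N$ are $O(\Lambda)$. Add nodes $h_1,\dots,h_N$, and two sets $X$ and $Y$ of $C=\lfloor n/3\rfloor$ nodes each. Choose $h_0\in G_0$ and $h_{N+1}\in Y$.

Span each group, and each of $X$ and $Y$, by a tree with links of weight $A$. Give the links $\{h_i,h_{i+1}\}$, $0\le i\le N$, the same weight. Finally, add $N+1$ *unit links* of weight $1$: one from $h_0$ to $X$, and one from $h_i$ to $G_i$ for each $1\le i\le N$. The result is a tree.

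**The attack.** The attack is a discharge with parameter $\tau$. In step $i$, it breaks $\{h_i,h_{i+1}\}$ and the unit links of those of $G_{i+1},\dots,G_{i+\ell-1}$ that exist. The discharge ends at a time $t_1=O(n/\Lambda^4)$, after which nothing is broken.

We compute with $T=\infty$ and $A=\infty$. By Lemma 4(c), both utilities are approximated arbitrarily well by choosing first $T$ and then $A$ finite and large. In step $i$, the *hub* $G_0\cup\{h_1,\dots,h_i\}$ has a common value, and so does $Y\cup\{h_{i+1},\dots,h_N\}$.

**Discharging the staircase.** Let $x^+$ be the solution that starts from the staircase, with zero elsewhere. It is nonnegative, so its values on $X$ and $Y$ are at most $\varepsilon=q/C=O(\Lambda/n)$. Let $z=\max\{x^+-\varepsilon,0\}$, entrywise.

In step $i$, let $E_a$ be the energy of $z$ on the hub and on $G_1,\dots,G_i$. Let $\zeta$ and $\zeta_j$ be the values of $z$ on the hub and on $G_j$. The truncation is nondecreasing and $1$-Lipschitz, and $z=0$ on $X$. Therefore
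$$\dot E_a\le-2\Delta,\qquad\Delta=\zeta^2+\sum_{j=1}^i(\zeta_j-\zeta)^2 .$$
By the triangle and Cauchy–Schwarz inequalities, for large $n$,
$$E_a\le\Big(c_i+N+\max_{1\le j\le i}m_j\Big)\Delta\le\tau c_i\,\Delta .$$

A waiting group $G_h$, $h>i$, is either isolated or linked to a node of value at most $\varepsilon<1/c_N$. So its value never exceeds $1/c_h$. Merging $h_{i+1}$, where $z=0$, into the hub does not increase $E_a$, by convexity. Lemma 3 therefore applies and gives
$$\|z\|_{[0,t_1]}^2\le\tau\left(2S+\tfrac12\right),\qquad\|z(t_1)\|^2\le n^{-6}.$$

**Where the charge goes.** The group $G_h$ is linked to $Y$ only in the steps $i\le h-\ell$. These steps last at most $\tau c_{h-\ell}(1+1/\eta)\ln(1+2\eta)$ in total, and the current leaving $G_h$ is at most $1/c_h$. The initial charge of $G_h$ is at least $(1+1/\eta)^{-1}$. Hence it loses at most a fraction $\gamma$ of that charge to $Y$.

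Let $q_X$ and $q_Y$ be the charges of $X$ and $Y$ under $x^+$ at time $t_1$. Then $q_Y\le\gamma q$. The charge outside $X\cup Y$ is at most $(c_N+N)\varepsilon+\|z(t_1)\|_1=O(\Lambda^{-4})$. Thus $q_X\ge(1-\gamma)q-o(1)$.

**Cancelling the final state.** Let $x^-$ be the solution that starts at $q_X/C$ on $X$, at $q_Y/C$ on $Y$, and at zero elsewhere. Its values stay in $[0,\varepsilon]$. Up to time $t_1$, the charges of $X$ and $Y$ each change by at most $N\varepsilon(t_1+1)=O(\Lambda^{-2})$. The charge outside $X\cup Y$ is $O(\Lambda^{-4})$.

Our trajectory is $x=x^+-x^-$. The preceding estimates give $\|x(t_1)\|_1=O(\Lambda^{-2})$, and hence $\|\bar x\|_1=O(\Lambda^{-2})$. By Lemma 4(a), the time after $t_1$ contributes $O(N\Lambda^{-4})=o(1)$ to $2J(u)$. Before $t_1$, we have $\|x-\bar x\|\le\|z\|+\varepsilon\sqrt n$, and $\varepsilon^2nt_1=o(1)$. Therefore
$$2J(u)\le(2+o(1))\,\tau S .$$

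Without the attack, we apply Lemma 4(a) and keep only the link to $X$. This gives
$$2J(0)\ge\tfrac12\big(q_X-o(1)\big)^2\ge\left(\tfrac12-o(1)\right)\frac{(1-\gamma)^2S^2}{(1+2\eta)^2}.$$
Dividing the two bounds proves the proposition. ∎

### B. Technical Results

The following facts are standard. Part (b) appears in [15].

**Lemma 4.**

(a) *On a tree, let $z\perp\mathbf 1$, and let $Q_e$ be the charge of $z$ on one side of the link $e$. Then $\int_0^\infty\|e^{-tL}z\|^2dt=\frac12\sum_eQ_e^2/a_e$.*

(b) *A connected graph with $p$ nodes, diameter $d$ and all weights at least $A$ has spectral gap at least $4A/(pd)$.*

(c) *Let $L=L_w+L_s$ be a sum of Laplacians. Suppose that $L_w$ and $\ker L_s$ are fixed, and that the smallest nonzero eigenvalue of $L_s$ tends to infinity. Let $P$ be the orthogonal projection onto $\ker L_s$. Then $e^{-tL}\to e^{-tPL_wP}P$ for every $t>0$. Consequently, $J$ converges for every fixed attack with finitely many switches and every finite horizon.*

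*Proof.* (a) The integral equals $\frac12z^TL^+z$. This is half the power dissipated by the unique flow with net outflow $z$, which carries the current $\pm Q_e$ on the link $e$.

(b) For $z\perp\mathbf 1$, we have $\|z\|^2\le\frac p4\operatorname{osc}(z)^2$. The Cauchy–Schwarz inequality along a shortest path gives $\operatorname{osc}(z)^2\le d\,\|z\|_L^2/A$.

(c) Block inversion gives $(I+L)^{-1}\to(I+PL_wP)^{-1}P$. Apply the function $s\mapsto e^{-t(1/s-1)}$, which extends continuously to $[0,1]$ with value $0$ at $0$. The statement about $J$ follows by dominated convergence. ∎
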